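# Output-Sensitive Bicriteria Traffic Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bicriteria traffic assignment, users differ in the weight that they put on fixed tolls relative to congested travel time. Standard methods for continuous weight distributions list the efficient paths at each iterate, and these can be superpolynomially many even if the equilibrium uses two. We show that the work required is governed by the size of the answer. For any bounded weight distribution and any continuous monotone travel times, an ε-equilibrium is obtained by approximately solving $O(\Lambda)$ finite-class problems with $O(\kappa\Lambda^2)$ classes each. Here $\Lambda$ is the logarithm of the relative accuracy, and $\kappa$ is the smallest number of classes that would suffice with hindsight, which is at most the number of paths in the sparsest ε-equilibrium. For rational data with polynomial travel times and piecewise polynomial quantile functions of bounded degree, the running time is $\kappa$ times a polynomial in the input length and $\log(1/\varepsilon)$. On every such instance, this is optimal up to the polynomial factor among methods that output paths. For separable affine travel times, and weights given by histograms and atoms, we compute an exact equilibrium in output-polynomial time. The approximate result extends, with polynomial dependence on the number of paths, to any fixed number of criteria when the weights are mixtures of uniform distributions on simplices.

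## 1. Bicriteria Traffic Assignment Problem

Users of a congested network care about tolls as well as time, and they disagree about the rate of exchange between the two. Practitioners either replace the distribution of this rate by a few classes, or keep the distribution and generate paths with a parametric shortest path algorithm. Both approaches count on an equilibrium having a short description. We ask whether a short equilibrium can always be found quickly.

Let $(\mathcal N,\mathcal A)$ be a directed network with $m$ arcs, and let $\Pi$ be the set of origin-destination (OD) pairs. Pair $\pi$ has demand $D^\pi>0$ and a nonempty set $\mathcal R^\pi$ of simple paths. Let $D=\sum_\pi D^\pi$. Arc $a$ has toll $s_a\ge0$, and path $r$ has toll $S_r=\sum_{a\in r}s_a$.

The travel times are given by a continuous map $t:[0,D]^{\mathcal A}\to\mathbb R_+^{\mathcal A}$ of the arc flows. We assume throughout that it is *monotone*:
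$$\langle t(x)-t(x'),x-x'\rangle\ge0\qquad\forall\,x,x'.$$
This covers nondecreasing separable times $t_a(x_a)$, and also asymmetric monotone interactions, for which there is no potential function.

The users of pair $\pi$ are indexed by $p\in[0,1]$. User $p$ has weight $\omega^\pi(p)\ge 0$, where $\omega^\pi$ is the nondecreasing quantile function of an arbitrary distribution with bounded support. Under arc times $\tau$, path $r$ costs a user of weight $w$ the amount $\tau(r)+wS_r$, where $\tau(r)=\sum_{a\in r}\tau_a$. Let $d^\pi_\tau(w)$ be the least such cost over $\mathcal R^\pi$.

An *assignment* gives each user, measurably, a probability distribution on paths. Its *excess cost* is the total cost paid minus the total of the least costs, both at the travel times that the assignment induces. It is an *ε-equilibrium* if its excess cost is at most ε. This is the usual convergence measure in traffic assignment. A 0-equilibrium is a Wardrop equilibrium, and one exists by Kakutani's theorem.

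Let $\bar w$ and $\bar S$ be upper bounds on the weights and path tolls, large enough that $U\ge\varepsilon$, where
$$U=D\bar w\bar S,\qquad \Lambda=\log_2(2U/\varepsilon).$$

A *grid* $W$ consists of a partition of $[0,1]$ into intervals, called *cells*, for each OD pair. We identify the partition with its set $W^\pi$ of endpoints, and write $|W|$ for the total number of cells. There are two natural measures of the size of the answer:

- $K(\varepsilon)$ is the least number of paths used by an ε-equilibrium.
- $\kappa(\varepsilon)$ is the least $|W|$ such that some ε-equilibrium treats all users in the same cell of $W$ alike.

Thus $\kappa(\varepsilon)$ is the size of the best division into classes, chosen with full knowledge of the solution. We will see that $\kappa(\varepsilon)\le K(\varepsilon)\le K(0)$.

Our main result, Theorem 1, reduces the problem to $\lceil\Lambda\rceil$ finite-class problems with $O(\kappa(\varepsilon)\Lambda^2)$ classes each. The constant is absolute: it does not depend on the network, the congestion, or the distributions. Theorems 2 and 3 turn this into running times for rational instances, and Theorem 4 treats more than two criteria. Section 6 shows that listing efficient paths cannot give such running times, and that the number of finite-class problems is nearly optimal.

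## 2. Related Literature

Dafermos (1972) studied finitely many user classes. Leurent (1993) gave a convex path formulation for weights with a positive density. Dial (1996) used parametric shortest paths to load a continuum of users. Marcotte and Zhu (1997) showed, under smoothness assumptions, that the problem is monotone exactly when the times are monotone and the tolls are constant. That is the setting considered here.

Aguirre, Kleywegt, and Monteiro (2026), our starting point, gave a convex formulation for arbitrary bounded distributions and separable times. We use their toll objective. Their Algorithm BTA alternates between a restricted problem and a parametric shortest path problem, and its iteration count is bounded by the number of paths that it generates. They observed that the share of generated paths that carry flow tends to fall as networks grow, and that BTA spends too much effort on solving its restricted problems accurately. They also found the finite-class method of Dafermos to be faster on most of their finite-class instances. Theorem 1 can use any such method as a subroutine, and asks it for only one eighth of the current error bound.

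Eisner and Severance (1976) and Bökler and Mutzel (2015) gave output-sensitive algorithms for parametric problems with *fixed* costs. These do not settle our question, because the efficient paths at an intermediate flow may far outnumber those at equilibrium. Carstensen (1983), and Gajjar and Radhakrishnan (2019) for planar networks, showed that $n$ nodes can support $n^{\Omega(\log n)}$ efficient paths.

Song and Luedtke (2015) and Ramirez-Pico and Moreno (2020) adaptively partitioned the scenarios of a stochastic program. We know of no earlier result, there or in traffic assignment, that keeps every partition within a polylogarithmic factor of the best one while converging linearly at an absolute rate.

Several of our tools have precedents.

- Alternating refinement with coarsening comes from adaptive finite elements (Binev, Dahmen, and DeVore 2004). Chan et al. (2014) used competitive merging of intervals for histograms.
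- Geometrically graded grids appear in the coresets of Har-Peled and Mazumdar (2004).
- High accuracy from a sequence of coarse models was obtained by Hochbaum and Shanthikumar (1990) and Jambulapati et al. (2024).
- The divergence $J$ below is that of Burbea and Rao (1982).
- Lemma 5 adapts the accuracy certificates of Nemirovski, Onn, and Rothblum (2010).

## 3. Quantile Formulation and Finite-Class Models

### 3.1. Formulation

Let $q^\pi_r$ be the fraction of the demand of pair $\pi$ on path $r$, and let $x(q)$ be the resulting arc flows. Define
$$\varphi^\pi(p)=\int_0^p\omega^\pi(z)\,dz,\qquad P^\pi_q(\sigma)=\sum_{r\,:\,S_r>\sigma}q^\pi_r,\qquad \phi(q)=\sum_\pi D^\pi\int_0^{\bar S}\varphi^\pi\big(P^\pi_q(\sigma)\big)\,d\sigma .$$
Each $\varphi^\pi$ is convex, and $P^\pi_q(\sigma)$ is linear in $q$. The function $\phi$ is the toll objective of Aguirre et al., written as an integral over toll levels.

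In any assignment with fractions $q$, the users of pair $\pi$ who pay more than $\sigma$ have total weight at least $D^\pi\varphi^\pi(P^\pi_q(\sigma))$. Equality holds for all $\sigma$ in the *sorted* assignment, which gives the paths, in order of decreasing toll, to consecutive intervals of users. So the total weighted toll is at least $\phi(q)$, and sorting attains this value without changing the arc flows. We identify $q$ with its sorted assignment. This uses one interval per path, so $\kappa(\varepsilon)\le K(\varepsilon)$.

The *regret* of $q$ under arc times $\tau$ is
$$R_\tau(q)=\langle\tau,x(q)\rangle+\phi(q)-\sum_\pi D^\pi\int_0^1d^\pi_\tau(\omega^\pi(p))\,dp\ \ge\ 0 .$$
Sending every user along a least-cost path gives fractions $y$ with $R_\tau(y)=0$. We call such a $y$ a *best response* to $\tau$. The excess cost of $q$ is $\operatorname{gap}(q)=R_{t(x(q))}(q)$.

### 3.2. Finite-Class Models

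The *model* of a grid $W$ has one class for each cell $I$ of each $W^\pi$. The class has demand $D^\pi|I|$, and its weight is the mean of $\omega^\pi$ on $I$. Passing to the model replaces $\varphi^\pi$ by its piecewise linear interpolant $\varphi^\pi_W$ at the grid points, and replaces $\phi$ by the corresponding $\phi_W$. Let
$$e^\pi_W=\varphi^\pi_W-\varphi^\pi\ge0,\qquad E_W(q)=\phi_W(q)-\phi(q)=\sum_\pi D^\pi\int_0^{\bar S}e_W^\pi\big(P^\pi_q(\sigma)\big)\,d\sigma .$$

Let $\mathrm{Solve}(W,\alpha)$ be any procedure that returns the path fractions $q$ of an α-equilibrium of this model. Then, for all $y$,
$$\langle t(x(q)),x(q)-x(y)\rangle+\phi_W(q)-\phi_W(y)\le\alpha .$$
Since $\phi(q)\le\phi_W(q)$, it follows that
$$\operatorname{gap}(q)\le\alpha+E_W(y)\quad\text{for every best response } y \text{ to } t(x(q)).\tag{1}$$

An assignment that treats the users in each cell of $W$ alike pays the same weighted toll as in the model, which is at least $\phi_W(q)$. Hence there are a grid $C^*$ and fractions $q^*$ with
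$$|C^*|=\kappa(\varepsilon),\qquad \operatorname{gap}(q^*)+E_{C^*}(q^*)\le\varepsilon.\tag{2}$$

## 4. Adaptive Classes and Equilibria

Proofs are given in the Electronic Companion. We omit the superscript $\pi$ when only one pair is involved.

### 4.1. Preliminary Results

For $u,v\in[0,1]$ and path fractions $q,y$, let
$$J(u,v)=\varphi(u)+\varphi(v)-2\varphi\Big(\frac{u+v}2\Big),\qquad \mathcal J(q,y)=\sum_\pi D^\pi\int_0^{\bar S}J^\pi\big(P^\pi_q(\sigma),P^\pi_y(\sigma)\big)\,d\sigma .$$
The first lemma says that approximate equilibria have nearly the same distribution of tolls, as measured by $\mathcal J$, even if their paths and arc flows are very different.

**Lemma 1.** *For all path fractions $q,q',y$ and all arc times $\tau$:*

(a) $R_{t(x(q'))}(q)\le\operatorname{gap}(q)+\operatorname{gap}(q')$;

(b) $\mathcal J(q,y)\le R_\tau(q)+R_\tau(y)$.

The divergence $J$ has no triangle inequality when the distribution has atoms or gaps. Part (d) of the next lemma is the substitute.

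**Lemma 2.** *The following hold.*

(a) $0\le J(u,v)\le\bar w|u-v|/2$.

(b) *If $u\le v\le z$, then $J(u,z)\ge J(u,v)+J(v,z)$.*

(c) *If $u<v$ are points of a grid $W$, then $e_W\le J(u,v)$ on $[u,v]$.*

(d) *For every grid $C$ and all $p,p'\in[0,1]$, $\ \min_{c\in C}J(c,p')\le J(p,p')+e_C(p)$.*

### 4.2. Refining and Coarsening

The first subroutine surrounds each point of a grid with cells that grow with the distance from that point.

> **Algorithm 1.** $\mathrm{Refine}(C,\gamma)$, for $0<\gamma\le U$.
>
> 1. Let $\delta=\bar w\gamma/(10U)$. Let $h$ be the largest power of two with $h\le\gamma/(10U)$.
> 2. For each $\pi$ and each $c\in C^\pi$, let $u_0$ be $c$ rounded up to a multiple of $h$. While $u_i<1$, let $u_{i+1}$ be the largest multiple of $h$ in $(u_i,1]$ with
> $$J(u_i,u_{i+1})\le\delta+J(c,u_i)/10 .$$
> 3. Do the same to the left, from $c$ rounded down, until $0$ is reached.
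> 4. Return the grid $W$ of all the points generated.

**Example 1.** For uniform weights on $[0,1]$, $J(u,v)=(u-v)^2/4$. A cell that starts at distance $z$ from $c$ has length about $\sqrt{4\delta+z^2/10}$. For a distribution with atoms or gaps, the same rule adapts the cells to the shape of $\varphi$.

**Lemma 3.** *The grid $W=\mathrm{Refine}(C,\gamma)$ has $O(|C|\log(2U/\gamma))$ cells, and for all $q$ and $y$,*
$$E_W(y)\le\tfrac1{10}\big[\mathcal J(q,y)+E_C(q)+\gamma\big].\tag{3}$$

The second subroutine finds a small grid that describes given fractions $q$. For an interval $I$, let $\varphi^\pi_I$ be the chord of $\varphi^\pi$ over $I$, and let
$$\mathcal E^\pi(I)=D^\pi\int_{\{\sigma\in[0,\bar S]\,:\,P^\pi_q(\sigma)\in I\}}(\varphi^\pi_I-\varphi^\pi)\big(P^\pi_q(\sigma)\big)\,d\sigma .$$
Then $E_C(q)$ is the sum of $\mathcal E^\pi(I)$ over the cells of $C$. The *candidates* for pair $\pi$ are $0$, $1$, and the values of $P^\pi_q$.

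> **Algorithm 2.** $\mathrm{Coarsen}(q,\gamma)$. For $N=1,2,4,\dots$:
>
> 1. For each $\pi$, start at $u=0$. Repeatedly create the cell $[u,v]$, where $v$ is the largest candidate with $\mathcal E^\pi([u,v])\le\gamma/N$, and set $u\leftarrow v$. Stop when $u=1$.
> 2. If the resulting grid $C$ has $|C|\le N$, return it.

**Lemma 4.** *The grid $C=\mathrm{Coarsen}(q,\gamma)$ satisfies $E_C(q)\le\gamma$. Moreover, $|C|\le20|V|$ for every grid $V$ with $E_V(q)\le0.4\gamma$.*

### 4.3. Reduction to Finitely Many Classes

> **Algorithm 3.** Adaptive classes.
>
> 1. Let $W$ have one cell per OD pair. Set $q\leftarrow\mathrm{Solve}(W,U/2)$ and $\gamma\leftarrow U$.
> 2. While $\gamma>\varepsilon$, set
> $$C\leftarrow\mathrm{Coarsen}(q,\gamma),\quad W\leftarrow\mathrm{Refine}(C,\gamma),\quad q\leftarrow\mathrm{Solve}(W,\gamma/8),\quad \gamma\leftarrow\gamma/2 .$$
> 3. Return $q$.

The algorithm does not know $\kappa(\varepsilon)$, and it sees the travel times only through the fractions returned by Solve.

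**Theorem 1.** *For all bounded weight distributions and all continuous monotone travel times, Algorithm 3 returns an ε-equilibrium. It calls Solve $\lceil\Lambda\rceil$ times, each time with tolerance at least $\varepsilon/8$ and with $O(\kappa(\varepsilon)\Lambda^2)$ classes. The implied constant is absolute.*

The proof uses (3) twice. Applied to the current iterate, it shows that the next model is accurate at the next best response, so the error halves. Applied to the unknown pair in (2), it shows that the current iterate fits a small grid, which Coarsen then matches.

### 4.4. Running Time

Let $\bar t$ bound the arc times, and suppose that $t$ has Euclidean Lipschitz constant $\lambda$, with $\bar t,\lambda>0$.

**Lemma 5.** *An α-equilibrium of a model with $M$ classes can be found with*
$$O\big(Mm^2\log(2m+m(D\bar t+\lambda D^2)/\alpha)\big)$$
*shortest path computations. If the data are rational and $t$ is a polynomial map of bounded degree, the total time is polynomial in the length of the data and of $\alpha$.*

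Call an instance *rational* if $t$ is a polynomial map of bounded degree, each $\omega^\pi$ is piecewise polynomial of bounded degree, and all demands, tolls, coefficients, and breakpoints are rational. Let $\ell$ be its encoding length. In statements about running time, $\varepsilon\le1$ is a power of two.

**Theorem 2.** *For rational instances with monotone $t$, an ε-equilibrium can be computed in time $\kappa(\varepsilon)\cdot\mathrm{poly}(\ell,\log(1/\varepsilon))$.*

Any method that outputs the paths of an ε-equilibrium must write down at least $K(\varepsilon)\ge\kappa(\varepsilon)$ of them. So on every rational instance, no such method is faster by more than a factor polynomial in $\ell$ and $\log(1/\varepsilon)$.

**Theorem 3.** *Suppose that the instance is rational, that $t_a(x)=t_a^0+t_a^1x_a$ with $t^0_a,t_a^1\ge0$, and that each weight distribution is a finite mixture of atoms and uniform distributions. Then an exact rational equilibrium can be computed in time polynomial in $\ell$ and $K(0)$.*

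No uniqueness or nondegeneracy is assumed. Paths may tie, travel times may be constant, and any number of efficient paths may carry no flow.

## 5. More Than Two Criteria

Now let each arc have a vector $s_a\in\mathbb Q^k_+$ of flow-independent costs. A user with weight vector $w\in\mathbb R^k_+$ pays $\tau(r)+\langle w,S_r\rangle$ on path $r$. Assignments, excess cost, $d_\tau$, and $K(\varepsilon)$ are defined as before. Users can no longer be sorted, but the alternation of coarsening and refinement still works.

**Theorem 4.** *Fix $k$. Suppose that the data are rational and that $t$ is a monotone polynomial map of bounded degree. Suppose also that each weight distribution is a finite mixture of uniform distributions on simplices in $\mathbb R^k_+$, of any dimensions. Then an ε-equilibrium can be computed in time polynomial in $\ell$, $\log(1/\varepsilon)$, and $K(\varepsilon)$. For each mixture component, it is constant on the cells of an explicit polyhedral partition.*

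## 6. Lower Bounds

The first result separates Theorems 2 and 3 from methods that list the efficient paths at free flow.

**Proposition 1.** *There are instances with $n$ nodes, encoding length polynomial in $n$, one OD pair, separable affine travel times, and uniform weights, for which $K(0)\le2$ but Algorithm BTA generates $n^{\Omega(\log n)}$ paths.*

The second concerns methods that, like Algorithm 3, are deterministic and see the travel times only through the fractions returned by Solve.

**Proposition 2.** *Suppose that such a method finds an ε-equilibrium of every two-arc instance with uniform weights on $[0,1]$ and $D=\bar S=1$, using at most $j$ calls with at most $M$ classes each. Then $(M+1)^j\ge(8\varepsilon)^{-1/2}$.*

These instances have $K(0)\le2$. So a single discretization chosen in advance needs $\Omega(\varepsilon^{-1/2})$ classes, and a method with $\Lambda^{O(1)}$ classes needs $\Omega(\Lambda/\log\Lambda)$ calls. The number of calls in Theorem 1 is therefore optimal up to a factor $O(\log\Lambda)$ among such methods.

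## 7. Conclusion

With fixed tolls and monotone travel times, a continuum of user types costs only logarithmic factors more classes and solves than the best finite-class model for the instance. That model does not have to be known. We have not tested the algorithm numerically, and we expect that a standard multiclass solver would replace the ellipsoid method in practice. We do not know whether the factor $\Lambda^2$ in Theorem 1 can be reduced, and our results do not cover flow-dependent tolls.

# Electronic Companion

## EC.1. Proofs for Results in Section 4.1

**Proof of Lemma 1.** (a) Let $x=x(q)$, $x'=x(q')$, $\tau=t(x)$, and $\tau'=t(x')$. By monotonicity,
$$\begin{aligned}R_{\tau'}(q)-R_{\tau'}(q')&=\langle\tau',x-x'\rangle+\phi(q)-\phi(q')\\&\le\langle\tau,x-x'\rangle+\phi(q)-\phi(q')=R_\tau(q)-R_\tau(q')\le\operatorname{gap}(q).\end{aligned}$$
Now use $R_{\tau'}(q')=\operatorname{gap}(q')$.

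(b) Both $P_q$ and $x(q)$ are linear in $q$. Hence
$$\mathcal J(q,y)=\phi(q)+\phi(y)-2\phi\big(\tfrac{q+y}2\big)=R_\tau(q)+R_\tau(y)-2R_\tau\big(\tfrac{q+y}2\big),$$
and the last regret is nonnegative. ∎

**Proof of Lemma 2.** (a) This holds because $\varphi$ is convex with slopes in $[0,\bar w]$.

(b) We have
$$J(u,z)-J(u,v)-J(v,z)=2\Big[\varphi\big(\tfrac{u+v}2\big)+\varphi\big(\tfrac{v+z}2\big)-\varphi(v)-\varphi\big(\tfrac{u+z}2\big)\Big].$$
The last two arguments lie between the first two and have the same sum. So the bracket is nonnegative by convexity.

(c) Let $g$ be the chord over $[u,v]$ minus $\varphi$. Then $e_W\le g$ on $[u,v]$. The function $g$ is concave and nonnegative, so it is at most twice its value at the midpoint. That value is $J(u,v)/2$.

(d) Write $p=\theta u+(1-\theta)v$, where $[u,v]$ is a cell of $C$ containing $p$. By convexity,
$$\begin{aligned}\theta J(u,p')+(1-\theta)J(v,p')&=\varphi_C(p)+\varphi(p')-2\Big[\theta\varphi\big(\tfrac{u+p'}2\big)+(1-\theta)\varphi\big(\tfrac{v+p'}2\big)\Big]\\&\le\varphi_C(p)+\varphi(p')-2\varphi\big(\tfrac{p+p'}2\big)=e_C(p)+J(p,p').\end{aligned}$$
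So $u$ or $v$ satisfies the bound. ∎

## EC.2. Proofs for Results in Sections 4.2 and 4.3

**Proof of Lemma 3.** An interval of length $h$ has $J\le\delta$ by Lemma 2(a), so every step of Algorithm 1 advances. Fix $c\in C^\pi$, and consider the points to its right. The left side is symmetric.

If $u_{i+2}$ is defined, then the maximality of $u_{i+1}$ gives $J(u_i,u_{i+2})>\delta+J(c,u_i)/10$. By Lemma 2(b), the numbers $z_i=10\delta+J(c,u_i)$ therefore satisfy $z_{i+2}\ge1.1z_i$. They lie between $\bar w\gamma/U$ and $3\bar w/2$. So $c$ generates $O(\log(2U/\gamma))$ points, which proves the size bound.

For $p'\in[u_i,u_{i+1}]$, parts (c) and (b) of Lemma 2 give
$$e_W(p')\le J(u_i,u_{i+1})\le\delta+J(c,u_i)/10\le\delta+J(c,p')/10 .$$
Between the two roundings of $c$, we have $e_W\le\delta$. Thus $e_W(p')\le\delta+J(c,p')/10$ for every $p'$ and every $c\in C^\pi$. By Lemma 2(d), for all $p$ and $p'$,
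$$e_W(p')\le\delta+\tfrac1{10}\big[J(p,p')+e_C(p)\big].$$
Put $p=P^\pi_q(\sigma)$ and $p'=P^\pi_y(\sigma)$, integrate over $\sigma$, and sum with weights $D^\pi$. Since $D\bar S\delta=\gamma/10$, this gives (3). ∎

**Proof of Lemma 4.** Consecutive candidates bound an interval with $\mathcal E=0$. So each sweep advances, and the algorithm stops once $N$ exceeds the total number of candidates. The output has at most $N$ cells, each with $\mathcal E\le\gamma/N$. Hence $E_C(q)\le\gamma$.

If $I_1,\dots,I_j\subset I$ have disjoint interiors, then $\sum_i\mathcal E(I_i)\le\mathcal E(I)$. This is because $\varphi_{I_i}\le\varphi_I$ on $I_i$, and $\varphi_{I_i}-\varphi$ vanishes at the ends of $I_i$.

Consider the sweep with parameter $N$. For each OD pair, merge cells 1 and 2, cells 3 and 4, and so on. By the choice of $v$, each merged interval has $\mathcal E>\gamma/N$. At most $|V|-|\Pi|$ merged intervals contain a point of $V$ in their interior. Each of the others lies in a cell of $V$, so there are at most $E_V(q)N/\gamma\le0.4N$ of them. At most one cell per OD pair is left unmerged. Thus
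$$|C|\le2(|V|-|\Pi|+0.4N)+|\Pi|\le2|V|+0.8N .$$
This is at most $N$ once $N\ge10|V|$, so the algorithm stops with $|C|\le N\le20|V|$. ∎

**Proof of Theorem 1.** We show that $\operatorname{gap}(q)\le\gamma$ whenever the loop condition is tested. Initially $e_W\le\bar w/2$ by Lemma 2, so $E_W\le U/2$. Then (1) gives $\operatorname{gap}(q)\le U$.

*Contraction.* Suppose that $\operatorname{gap}(q)\le\gamma$. Let $q'$ be the next iterate, let $\gamma'=\operatorname{gap}(q')$, and let $y$ be a best response to $\tau'=t(x(q'))$. By Lemma 1,
$$\mathcal J(q,y)\le R_{\tau'}(q)\le\gamma+\gamma'.$$
By Lemma 4, $E_C(q)\le\gamma$. Hence (1) and (3) give
$$\gamma'\le\frac\gamma8+\frac1{10}\big[(\gamma+\gamma')+\gamma+\gamma\big].$$
So $0.9\gamma'\le0.425\gamma$, and $\gamma'\le\gamma/2$. The loop runs $\lceil\log_2(U/\varepsilon)\rceil$ times, and the output is an ε-equilibrium.

*Size.* The first model has $|\Pi|\le\kappa(\varepsilon)$ classes. In a later iteration $\gamma>\varepsilon$. Take $(C^*,q^*)$ from (2), and let $V=\mathrm{Refine}(C^*,\gamma)$. This grid is used only in the analysis. Lemma 1, with $\tau=t(x(q^*))$, gives
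$$\mathcal J(q^*,q)\le\operatorname{gap}(q^*)+R_\tau(q)\le\gamma+2\operatorname{gap}(q^*).$$
Apply (3) with $(C^*,q^*,q)$ in place of $(C,q,y)$:
$$E_V(q)\le\tfrac1{10}\big[\gamma+2\operatorname{gap}(q^*)+E_{C^*}(q^*)+\gamma\big]\le\tfrac1{10}[2\gamma+2\varepsilon]\le0.4\gamma .$$
By Lemmas 4 and 3, $|C|\le20|V|=O(\kappa(\varepsilon)\Lambda)$. A second use of Lemma 3 gives $|W|=O(\kappa(\varepsilon)\Lambda^2)$. ∎

## EC.3. Proofs for Results in Section 4.4

**Proof of Lemma 5.** For an assignment $f$ of the classes, let $x(f)$ be its arc flows and $\Phi(f)$ its total weighted toll. Both are linear in $f$. Let $f(\tau)$ send each class along a least-cost path under $\tau$, which takes $M$ shortest path computations. On the box $Z=[0,D]^m\times[0,\bar t]^m$, define
$$F(x,\tau)=\big(t(x)-\tau,\ x-x(f(\tau))\big).$$
Then $|\langle F(z),z'-z''\rangle|\le\Gamma:=2mD\bar t$ for all $z,z',z''\in Z$. Let
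$$\zeta=\min\{1,\alpha/(2\lambda mD^2)\},\qquad\beta=\min\{\alpha\zeta/2,\Gamma\},\qquad\theta=\beta/\Gamma .$$

Run the central-cut ellipsoid method on $Z$, rescaled to a unit cube. At a center outside $Z$, cut with a violated bound. At a center $z_i\in Z$, keep $\{z:\langle F(z_i),z_i-z\rangle\ge0\}$. After $O(m^2\log(2m/\theta))$ cuts, the points of $Z$ that satisfy all cuts have volume less than $\theta^{2m}\operatorname{vol}(Z)$. The centers have length polynomial in $m$ and $\log(1/\theta)$, and are computed in polynomial time (Grötschel et al. 1988, Theorem 3.2.1).

Suppose that some $z^0\in Z$ had $\langle F(z_i),z_i-z^0\rangle>\beta$ for all $i$. Then all of $(1-\theta)z^0+\theta Z$ would satisfy the cuts, contradicting the volume bound. By linear programming duality, there are therefore convex weights $\mu_i$ with
$$\sum_i\mu_i\langle F(z_i),z_i-z\rangle\le\beta\qquad\forall\,z\in Z,\tag{4}$$
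and a linear program finds them. If some $F(z_i)=0$, stop at once and put all the weight on that point.

Write $z_i=(x_i,\tau_i)$ and $f_i=f(\tau_i)$. Output $\bar f=\sum_i\mu_if_i$, and let $\bar x=x(\bar f)$. For any $f$, put $x=x(f)$ and $z=(x,t(x))$. Monotonicity and the optimality of $f_i$ under $\tau_i$ give
$$\begin{aligned}\langle F(z_i),z_i-z\rangle&=\langle t(x_i),x_i-x\rangle+\langle\tau_i,x-x(f_i)\rangle-\langle t(x),x_i-x(f_i)\rangle\\&\ge\langle t(x),x(f_i)-x\rangle+\Phi(f_i)-\Phi(f).\end{aligned}$$
By (4), $\langle t(x(f)),\bar x-x(f)\rangle+\Phi(\bar f)-\Phi(f)\le\beta$ for all $f$. Substitute $(1-\zeta)\bar f+\zeta f$ for $f$, divide by $\zeta$, and use the Lipschitz bound. This gives
$$\langle t(\bar x),\bar x-x(f)\rangle+\Phi(\bar f)-\Phi(f)\le\beta/\zeta+\lambda\zeta mD^2\le\alpha\qquad\forall f .$$
So $\bar f$ is an α-equilibrium. ∎

**Proof of Theorem 2.** Use Lemma 5 for Solve. Here "polynomial" means polynomial in $\ell$ and $\log(1/\varepsilon)$. Bounds $\bar w,\bar S,\bar t,\lambda$ of polynomial length can be read from the data.

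Every grid passed to Solve consists of multiples of one power of two with $O(\Lambda)$ bits. So the class weights have polynomial length, and the class demands have a common denominator of polynomial length. Hence the vectors $F(z_i)$ and the linear program for (4) have polynomial size, whatever the number of classes. Thus Solve takes time $|W|$ times a polynomial. The fractions that it returns again have a common denominator of polynomial length.

In Coarsen, $P^\pi_q$ is a step function. Sort its values $p$, and form prefix sums of the step lengths multiplied by $1$, $p$, and $\varphi^\pi(p)$. Then each $\mathcal E^\pi(I)$ takes a constant number of operations on numbers of polynomial length. Since $\mathcal E^\pi$ is monotone in $I$, a sweep is linear in the number of candidates. The number of sweeps is logarithmic in that number.

In Refine, each point is found by binary search, which is valid by Lemma 2(b). Finally, $\kappa(\varepsilon)\le|\Pi|2^m$, so logarithms of these counts are polynomial. The bound now follows from Theorem 1. ∎

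**Proof of Theorem 3.** Let $K=K(0)$. Each $\omega^\pi$ is piecewise affine. With $\psi(q)=\sum_a\int_0^{x_a(q)}t_a$, the condition $\operatorname{gap}(q)=0$ is the optimality condition for minimizing the convex function $\psi+\phi$.

*A short equilibrium exists.* Take a sorted equilibrium with $K$ paths. Path $r$ serves an interval $(p_{r-1},p_r)$ of users, whose endpoints are partial sums of $q$. Let $u_r=\omega(p_{r-1}+)$ and $v_r=\omega(p_r-)$. The graph of $\omega$, with its jumps filled in, is a monotone polygonal curve. Fix segments of it that contain $(p_{r-1},u_r)$ and $(p_r,v_r)$.

Now let $(q,u,v)$ vary, subject to three conditions:

- $q$ consists of fractions on these $K$ paths;
- the two points for each path stay on their segments;
- path $r$ has least cost, among all paths, at the weights $u_r$ and $v_r$.

These are linear conditions, with coefficients of length polynomial in $\ell$, and they define a nonempty polytope in $3K$ variables. At every point of it, the users of path $r$ have weights in $[u_r,v_r]$, where $r$ has least cost. So every point is an equilibrium. A vertex gives an equilibrium $q^*$ whose partial sums have denominators at most $2^{B_0}$, where $B_0$ is polynomial in $\ell$ and $K$.

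Enlarge $B_0\ge5$, keeping it polynomial, so that the breakpoints of every $\omega^\pi$ also have denominators at most $2^{B_0}$. We may further assume that all demands, all positive slopes of the $\omega^\pi$, and all positive differences of path tolls are at least $2^{-B_0}$.

*The algorithm.* For $B=1,2,4,\dots$, do the following.

1. Compute $q$ with $\operatorname{gap}(q)\le2^{-8B}$ by Theorem 2.
2. For each value $p$ of each $P^\pi_q$, use continued fractions to find the rational number in $[0,1]$ with denominator at most $2^B$ at distance less than $\rho=2^{-2B-1}$ from $p$, if there is one. It is then unique. Let $W^\pi$ consist of these numbers, $0$, $1$, and the breakpoints of $\omega^\pi$.
3. Minimize $\psi+\phi_W$ exactly. In class arc flows this is a convex quadratic program, which is solvable in polynomial time (Kozlov et al. 1980). Decompose the solution into paths, discarding cycles, and sort it to obtain $q'$.
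4. Stop if $q'$ is an equilibrium. Testing this takes two shortest path computations per used path, at the extreme weights of its users.

Since $\kappa(2^{-8B})\le K$, each round takes time polynomial in $\ell$, $K$, and $B$. It remains to show that the algorithm stops once $B\ge B_0$.

*Correctness.* Let $c$ be a value of $P^\pi_{q^*}$. If $c$ is $0$, $1$, or a breakpoint, or lies in a piece on which $\omega^\pi$ is constant, then $e^\pi_W(c)=0$. Otherwise $c$ lies in a piece of slope at least $2^{-B}$, at distance at least $2^{-2B}$ from its ends. Also, $P^\pi_{q^*}=c$ on an interval of length at least $2^{-B}$.

Suppose that every value $p$ of $P^\pi_q$ had $|p-c|\ge\rho$. By Lemma 2(b),
$$J(p,c)\ge2^{-B}\rho^2/4=2^{-5B-4},$$
and so $\mathcal J(q,q^*)\ge2^{-7B-4}$. But Lemma 1 gives $\mathcal J(q,q^*)\le\operatorname{gap}(q)\le2^{-8B}$, a contradiction. Hence step 2 puts $c$ in $W^\pi$.

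Therefore $E_W(q^*)=0$, and
$$\psi(q')+\phi(q')\le\psi(q')+\phi_W(q')\le\psi(q^*)+\phi_W(q^*)=\psi(q^*)+\phi(q^*).$$
So $q'$ is an equilibrium. ∎

## EC.4. Proofs for Results in Section 5

Treat each mixture component as a separate OD pair. This multiplies $K(\varepsilon)$ by at most $\ell$. Each pair now has weights uniform on one simplex. We write $\int$ for integration over all weights of all pairs, with total mass $D^\pi$ on pair $\pi$. Choose $U\ge\varepsilon$ such that $\langle w,S_r\rangle\le U/D$ for all weights and paths.

For an assignment $f$, let $L^f_\tau(w,w')$ be the expected cost, to a user of weight $w'$, of the paths that $f$ gives to weight $w$. It is affine in $w'$ and at least $d_\tau(w')$. The regret is
$$R_\tau(f)=\int\big[L^f_\tau(w,w)-d_\tau(w)\big].$$
Lemma 1(a) holds for assignments, with the same proof. The proof of Lemma 5 also applies without change to classes with vector weights.

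Let $\mathcal T$ partition each weight simplex, up to null sets, into simplices of the same dimension. Given $0<\gamma\le3U$, let
$$\xi=\frac1{160k(k+1)},\qquad\rho=\frac{\gamma}{40k(k+1)U},$$
and let $j^*$ be the least integer with $(1+\xi)^{-j^*}\le\rho$. In each simplex of $\mathcal T$, with barycentric coordinates $b_i$, cut along the hyperplanes $b_i=(1+\xi)^{-j}$ for $1\le j\le j^*$. Call the resulting partition $\mathcal T^+$. For fixed $k$, each simplex yields $O(\log^{k+1}(4U/\gamma))$ convex cells, each with a bounded number of facets.

**Lemma EC.1.** *Let $\hat d\ge d_\tau$ be affine on each simplex of $\mathcal T$. Let $\bar f$ be obtained by averaging an assignment $f$ over each cell of $\mathcal T^+$. Then $x(\bar f)=x(f)$, and*
$$R_\tau(\bar f)\le2R_\tau(f)+\tfrac1{20}\Big[\int(\hat d-d_\tau)+\gamma\Big].$$

**Proof.** Averaging preserves the path flows. Fix a simplex of $\mathcal T$, with vertices $v_0,\dots,v_n$, where $n\le k$. On it, $g=\hat d-d_\tau$ is convex and nonnegative. For $i\ne j$, the affine map
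$$A_{ij}w=w+\tfrac12b_i(w)(v_j-v_i)$$
sends the simplex into itself and has Jacobian $1/2$. So $H=\sum_{i\ne j}g\circ A_{ij}$ satisfies $\int H\le2k(k+1)\int g$ on the simplex.

Suppose that $|b_i(w'')-b_i(w)|\le\xi b_i(w)$ for all $i$. Moving mass from the coordinates that decrease to those that increase gives
$$w''-w=\sum_{i\ne j}\theta_{ij}b_i(w)(v_j-v_i),\qquad\theta_{ij}\ge0,\quad\sum_j\theta_{ij}\le\xi .$$
Thus $w''$ is a convex combination of $w$ and the points $A_{ij}w$, with weight $2\theta_{ij}$ on $A_{ij}w$. Hence
$$g(w'')\le g(w)+2\xi H(w).\tag{5}$$

Call a cell *outer* if some $b_i\le(1+\xi)^{-j^*}$ on it, and *inner* otherwise. If $w$ and $w'$ lie in the same inner cell, then (5) applies to both $w''=w'$ and $w''=2w-w'$. Write $L=L^f_\tau(w,\cdot)$. Since $L(w')=2L(w)-L(2w-w')$ and $L\ge d_\tau$,
$$\begin{aligned}L(w')-d_\tau(w')&\le2\big[L(w)-d_\tau(w)\big]+g(w')+g(2w-w')-2g(w)\\&\le2\big[L(w)-d_\tau(w)\big]+4\xi H(w).\end{aligned}$$

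For $w,w'$ in an outer cell we use
$$L(w')-d_\tau(w')\le L(w)-d_\tau(w)+2U/D.\tag{6}$$
This holds for any two weights of a pair, by the choice of $U$. The outer cells take up a fraction at most $k(k+1)\rho$ of the simplex.

Average these inequalities over independent $w,w'$ in each cell, and sum with the masses of the cells. The left side becomes $R_\tau(\bar f)$. The right side is at most
$$2R_\tau(f)+8\xi k(k+1)\int g+2Uk(k+1)\rho,$$
which is the stated bound. ∎

**Proof of Theorem 4.** For a polyhedral partition, the finite-class model has one class per cell, with the centroid as its weight. An assignment that is constant on the cells has the same total cost in the model as in the true problem. So if $f'$ solves the model with tolerance $\alpha$, and $\tau'=t(x(f'))$, then
$$\operatorname{gap}(f')\le\alpha+R_{\tau'}(\bar y),\tag{7}$$
where $\bar y$ is the cellwise average of a best response $y$ to $\tau'$.

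Start with one class per pair and $\alpha=U$. By (6) and (7), the gap is at most $3U$. Now suppose that $\operatorname{gap}(f)\le\gamma$, where $\varepsilon<\gamma\le3U$. We construct $f'$ with $\operatorname{gap}(f')\le\gamma/2$.

Let $\tau=t(x(f))$. Obtain $\tilde\tau$ by rounding each arc time up to a multiple of $\gamma/(20mD)$. For a set $Q$ of paths that contains a path for each pair, let $d_Q(w)$ be the least cost within $Q$ under $\tilde\tau$, and let $\Delta(Q)=\int(d_Q-d_\tau)\ge0$. The set $Q_f$ of paths used by $f$ has $\Delta(Q_f)\le1.05\gamma$.

*A small subset exists.* Let $f^*$ be an ε-equilibrium with $K(\varepsilon)$ paths, and let $\hat d$ be the least cost among these paths under $\tau$. By Lemma 1(a),
$$\int(\hat d-d_\tau)\le R_\tau(f^*)\le2\gamma .$$
Since $k$ is fixed, the linearity regions of $\hat d$ have a triangulation $\mathcal T_*$ with $\mathrm{poly}(K(\varepsilon))$ simplices. By Lemma EC.1, the average of $f$ over $\mathcal T_*^+$ has regret at most $2.15\gamma$. On each cell, choose the path of $Q_f$ with the least average cost. Allowing for the rounding, this gives $Q^*\subset Q_f$ with $\Delta(Q^*)\le2.2\gamma$ and $|Q^*|\le\mathrm{poly}(K(\varepsilon),\Lambda)$.

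*Coarsening.* Start $Q$ with one path of $Q_f$ per pair. While $\int(d_Q-d_{Q_f})>3\gamma$, add the path of $Q_f$ that most reduces $\int d_Q$. Pointwise,
$$d_Q-d_{Q^*}\le\sum_{r\in Q^*}(d_Q-d_{Q\cup\{r\}}),$$
so each step multiplies $\Delta(Q)-\Delta(Q^*)$ by at most $1-1/|Q^*|$. This difference starts below $mD\bar t+U+\gamma$, and it exceeds $0.8\gamma$ while the loop continues. So the loop ends with $|Q|\le\mathrm{poly}(K(\varepsilon),\ell,\log(1/\varepsilon))$ and $\Delta(Q)\le4.05\gamma$.

Let $\mathcal T_1$ triangulate the linearity regions of $d_Q$, and let $\bar f$ be the average of $f$ over $\mathcal T_1^+$. It has the same arc flows as $f$. So Lemma EC.1 gives $\operatorname{gap}(\bar f)\le2.3\gamma$.

*Refinement.* Let $\mathcal T_2$ triangulate the cells of $\mathcal T_1^+$. Solve the model of $\mathcal T_2^+$ with tolerance $\gamma/8$. Let $f'$ be the result, with times $\tau'$ and gap $\gamma'$.

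The function $\hat d(w)=L^{\bar f}_{\tau'}(w,w)$ is at least $d_{\tau'}$ and is affine on each simplex of $\mathcal T_2$. By Lemma 1(a),
$$\int(\hat d-d_{\tau'})=R_{\tau'}(\bar f)\le2.3\gamma+\gamma' .$$
Apply Lemma EC.1 to a best response to $\tau'$, and use (7):
$$\gamma'\le\gamma/8+(3.3\gamma+\gamma')/20 .$$
Hence $\gamma'\le\gamma/2$. After $O(\Lambda)$ such iterations, the gap is at most ε.

*Time.* The bound on $|Q|$ does not depend on the size of the previous model. So every model has polynomially many classes, and Lemma 5 returns polynomially many paths. Because $\tilde\tau$ is rounded, the inequalities that define the cells have length polynomial in $\ell$ and $\log(1/\varepsilon)$ in every iteration. In fixed dimension, the required triangulations (using only vertices of the cells), relative volumes, centroids, and integrals of piecewise affine functions can be computed in polynomial time. The algorithm never evaluates $\int d_\tau$. ∎

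## EC.5. Proofs for Results in Section 6

**Proof of Proposition 1.** Gajjar and Radhakrishnan (2019, Theorem 1) give acyclic networks on $n$ nodes whose arc costs are affine in a parameter, with coefficients of $O(\log^3n)$ bits, and whose least path cost has $n^{\Omega(\log n)}$ linear pieces. After an affine change of the parameter, all breakpoints lie in $(0,1)$.

Number the nodes topologically, and add a large multiple of $j-i$ to both coefficients of each arc $(i,j)$. This changes all paths equally and makes all coefficients positive. Regard them as constant times and tolls. The least cost $d(w)$ is now increasing. Let $p>0$ be a rational number of polynomial length below its first breakpoint, and let $T=d(1)+1$.

Add a new origin with two toll-free arcs. One leads to the old origin and has time $x\,(T-d(p))/p$ at flow $x$. The other leads to the destination and has constant time $T$. Let $D=1$, with weights uniform on $[0,1]$.

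Send the users with $w<p$ along the path of the first piece of $d$, and all others along the direct arc. Crossing the old network then costs $T-d(p)+d(w)$, which is at most $T$ exactly when $w\le p$. So this is an equilibrium with two paths. At zero flow, however, the least cost on $[0,1]$ is $d(w)$. The initialization of BTA therefore lists a path for every piece of $d$. ∎

**Proof of Proposition 2.** Let arc 1 have time $0$ and toll $1$. Let arc 2 have toll $0$ and an unknown constant time $\theta\in[0,1]$. Let Solve send the classes with weight below $\theta$ to arc 1 and the others to arc 2. Each call then has at most $M+1$ possible answers, so the method has at most $(M+1)^j$ possible outputs.

An output with fraction $p$ on arc 1 has excess cost at least $(p-\theta)^2/2$. It is therefore an ε-equilibrium only for $\theta$ in an interval of length $\sqrt{8\varepsilon}$. These intervals must cover $[0,1]$. ∎
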